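# The quotient property of Gaussian measurements in an arbitrary norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wojtaszczyk proved that $\ell_1$ minimisation with Gaussian measurements tolerates noise of unknown size. His proof needs an upper bound for a random section of the $\ell_1$ ball and a lower bound for its random image, and it works because two separate computations give the same number. We show that this is not special to $\ell_1$. The two bounds match for every norm on $\mathbb R^N$ with enough symmetries. They match for every other norm after one linear change of variables, which does not depend on the number $d$ of measurements. The minimum norm decoder then amplifies arbitrary noise by at most $CN/(N-d)$, with $C$ absolute, and this order is optimal. Moreover, every decoder which fits the data and is instance optimal in the given norm is instance optimal in probability in the euclidean norm.

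## 1 Introduction

Suppose that a signal $x\in\mathbb R^N$ is observed through $y=\Phi x+r\in\mathbb R^d$, where $d<N$. Here $\Phi=G/\sqrt d$, the entries of $G$ are independent standard Gaussian variables, and the noise $r$ is arbitrary. It may depend on $\Phi$, and its size is unknown. Prior information about $x$ is expressed by a normed space $X=(\mathbb R^N,\|\cdot\|)$ with unit ball $K$. The natural decoder is
$$\Delta_X(y)\in\operatorname{Argmin}\{\|z\|\ :\ \Phi z=y\}.\tag{1}$$
All our statements hold for every choice of the minimiser.

For $X=\ell_1^N$ Wojtaszczyk [22] showed that this decoder is stable, although it fits the noise exactly. He deduced that it is instance optimal in probability in the sense of [6]. The argument rests on two numbers:
$$\varrho(\Phi)=\max\{\|h\|_2: h\in K\cap\ker\Phi\},\qquad \alpha(\Phi)=\max\{\alpha:\Phi(K)\supset\alpha B_2^d\}.\tag{2}$$
A unit of noise can be explained by a change of the signal of norm at most $1/\alpha$. An error in the kernel of that norm has euclidean length at most $\varrho/\alpha$. So one needs $\varrho\le C\alpha$.

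In [22] the restricted isometry property of order $k$ bounds $\varrho$ by $C/\sqrt k$, and the $\ell_1$ quotient property bounds $\alpha$ from below by $c/\sqrt k$. It is observed there, after Theorem 3.2, that these hypotheses push $k$ in opposite directions. They are compatible because two unrelated estimates both lead to $k\sim d/\ln(N/d)$.

*Is this an accident of $\ell_1$? For which norms, and for which $d$, are the two hypotheses compatible?*

They are not always compatible. Take $\|x\|=\sum_{j\le d}|x_j|+t\sum_{j>d}|x_j|$ with $t$ very large. Then $\Delta_X$ inverts the first $d$ columns of $\Phi$. It therefore amplifies some noise by a factor of order $d$ (see [8]), however large $N$ is.

We show that such failures come only from a bad choice of coordinates. We introduce the class of *balanced* norms. It contains every norm with enough symmetries, in particular all symmetric norms of vectors, all unitarily invariant norms of matrices and the nuclear norms of tensors. Every norm becomes balanced after a linear change of variables (Proposition 4.1). For a balanced norm and any $d<N$ we prove that, with probability at least $1-Ce^{-c\min(d,N-d)}$,
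$$\varrho(\Phi)\le \frac{CN}{N-d}\,\alpha(\Phi),\qquad \|\Delta_X(\Phi x+r)-x\|_2\le 2\varrho(\Phi)\|x\|+\frac{CN}{N-d}\|r\|_2\tag{3}$$
for all $x$ and $r$ (Theorems 3.3 and 4.5). The constants do not depend on the norm. So in these coordinates the only number of measurements near which stability can be lost is $d=N$.

Let us compare this with earlier work. The quotient property has been verified for particular norms: see [9, Chapter 11] for $\ell_1$ with $N\ge 2d$, and [4] for the nuclear norm. Closest to us is the paper of Chinot, Löffler and van de Geer [5]. Their Theorem 2.1 allows any norm and any noise, but its bound contains a product which plays the role of $\varrho/\alpha$. They estimate this product separately for four norms, and for the group and nuclear norms they need $N$ to exceed $d$ by a logarithmic factor. The papers [2, 12, 13] treat general norms with noise independent of $\Phi$, in terms of quantities which must be estimated for each norm.

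On the geometric side, Mourtada [17] describes the inradius of a Gaussian image of $K$ through local Gaussian widths. The regular positions of Pisier [19] and of E. Milman and Yifrach [15] bound the sections of $K$ and $K^\circ$ by fixed functions of the relative codimension; see also [18]. For $d\le N/2$ the position of [15] gives $\varrho/\alpha\le C_\varepsilon(N/d)^\varepsilon$. This route loses a factor $\sqrt{\ln(N/d)}$ already for $\ell_1$, and that is exactly the factor gained in [22]. As far as we know, (3) is new even for norms with enough symmetries.

Our proof computes neither $\varrho$ nor $\alpha$. Both are controlled by the distance from a Gaussian vector to $\lambda K^\circ$, and the danger is that this distance stays almost constant over a long range of $\lambda$. We show that this forces the nearest point map onto $\lambda K^\circ$ to be almost a linear projection, and that for a balanced norm this cannot happen at any scale.

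## 2 Preliminaries

The letters $C,c,C_1$ denote positive absolute constants, and $C,c$ may change from line to line. By $g$ and $g_m$ we denote independent standard Gaussian vectors in $\mathbb R^N$ and $\mathbb R^m$. The dual norm is $\|\cdot\|_*$ and its unit ball is $K^\circ$. For matrices we use the operator norm $\|\cdot\|_{op}$, the Hilbert–Schmidt norm $\|\cdot\|_{HS}$ and the trace norm $\|\cdot\|_{S_1}$.

**Definition 2.1.** *A matrix $\Phi$ has the $X$ quotient property $XQ(\alpha)$ if $\Phi(K)\supset\alpha B_2^d$. It has the robust width property $RW(\alpha,\kappa)$ if*
$$\|h\|_2\le\kappa\big(\|\Phi h\|_2+\alpha\|h\|\big)\quad\text{for all }h\in\mathbb R^N.\tag{4}$$

For $X=\ell_1^N$ the first property is $LQ(\alpha)$ of [22]. The second is a form of the property studied in [3]. It takes the place of restricted isometry of order $k$, which implies it for $\ell_1$ with $\alpha=1/\sqrt k$.

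For a nonempty closed set $\Sigma\subset\mathbb R^N$ let $\sigma^X_\Sigma(x)$ and $\sigma^2_\Sigma(x)$ be the distances from $x$ to $\Sigma$ in $\|\cdot\|$ and in $\|\cdot\|_2$.

**Definition 2.2.** *A pair $(\Phi,\Delta)$ is $X$ instance optimal for $\Sigma$ with constant $M\ge1$ if $\Phi\Delta(y)=y$ for all $y$ and*
$$\|x-\Delta(\Phi x)\|\le M\sigma^X_\Sigma(x)\quad\text{for all }x\in\mathbb R^N.\tag{5}$$

This definition involves neither noise nor the euclidean norm. If $\Phi$ is onto, the pair $(\Phi,\Delta_X)$ satisfies it with $\Sigma=\{0\}$ and $M=2$.

For $\lambda>0$ let $p_\lambda=p_\lambda(g)$ be the point of $\lambda K^\circ$ nearest to $g$ in $\|\cdot\|_2$, and put $q_\lambda=g-p_\lambda$. For $\ell_1$ the map $q_\lambda$ is soft thresholding. Both maps are odd and $1$-Lipschitz, and both are gradients of convex functions [16]. Hence their Jacobians are almost everywhere symmetric, with spectrum in $[0,1]$. Since $\langle q_\lambda,v-p_\lambda\rangle\le0$ for $v\in\lambda K^\circ$, we have
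$$\langle p_\lambda,q_\lambda\rangle=\lambda\|q_\lambda\|.\tag{6}$$
Writing $g=p_\lambda+q_\lambda$ we also get
$$|\langle g,h\rangle|\le\lambda\|h\|+\|q_\lambda\|_2\|h\|_2.\tag{7}$$
We put $A_\lambda=\mathbb E\nabla q_\lambda(g)$. Gaussian integration by parts gives $A_\lambda=\mathbb E\,q_\lambda(g)g^T$.

**Definition 2.3.** *The space $X$ is balanced if $A_{\lambda_0}=\frac12I$ for some $\lambda_0>0$. It has enough symmetries if the orthogonal maps preserving $K$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^N$.*

We use Gordon's comparison theorem [10] in the form given in [21].

**Theorem 2.4.** *Let $U\subset\mathbb R^a$ and $V\subset\mathbb R^b$ be nonempty compact sets and let $\psi$ be continuous on $U\times V$. Let $\Gamma$ be a standard Gaussian $b\times a$ matrix, and let $\xi\in\mathbb R^b$, $\xi'\in\mathbb R^a$ be independent standard Gaussian vectors. Put*
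$$Z=\min_{u\in U}\max_{v\in V}\big[\|u\|_2\langle \xi,v\rangle+\|v\|_2\langle \xi',u\rangle+\psi(u,v)\big].$$
*Then for every real $t$*
$$\mathbb P\Big(\min_{u\in U}\max_{v\in V}\big[\langle\Gamma u,v\rangle+\psi(u,v)\big]<t\Big)\le2\,\mathbb P(Z\le t).\tag{8}$$

The other known facts which we need are collected in one lemma. For the first two see [14], and for the third [11, Proposition 10.4]. The last is the usual calculus of Hermite expansions.

**Lemma 2.5.**

1. *If $f$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2/2}$ and $\mathbb P(|f-\mathbb Ef|\ge t)\le Ce^{-ct^2}$. For $f\ge0$ the second bound also holds with $(\mathbb Ef^2)^{1/2}$ in place of $\mathbb Ef$. A standard Gaussian $N\times n$ matrix with $n\le N$ has operator norm at most $3\sqrt N$ with probability at least $1-e^{-N/2}$.*

2. *(Chevet's inequality.) If $\Gamma$ is a standard Gaussian $N\times N$ matrix, $W$ is a fixed $N\times d$ matrix and $L\subset RB_2^N$ is compact and symmetric, then*
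$$\mathbb E\max_{r\in B_2^d,\ v\in L}\langle\Gamma Wr,v\rangle\le\|W\|_{op}\,\mathbb E\max_{v\in L}\langle g,v\rangle+R\|W\|_{HS}.$$

3. *Let $n=N-d$ and $\Phi^+=\Phi^T(\Phi\Phi^T)^{-1}$. With probability at least $1-Ce^{-cn}$ we have $\|\Phi^+\|_{op}\le CN/n$ and $\|\Phi^+\|_{HS}\le CN/\sqrt n$.*

4. *Let $f,h:\mathbb R^N\to\mathbb R^N$ be Lipschitz maps, with components $f_j,h_j$ of Hermite degree $j$. Let $g^{(t)}=tg+\sqrt{1-t^2}\,g'$, where $g'$ is an independent copy of $g$ and $0\le t\le1$. Then*
$$\mathbb E\operatorname{tr}\big(\nabla f(g)^T\,\nabla h(g^{(t)})\big)=\sum_{j\ge1}jt^{j-1}\,\mathbb E\langle f_j(g),h_j(g)\rangle.\tag{9}$$

## 3 Stability results

We start with deterministic consequences of having $XQ$ and $RW$ with the same $\alpha$. The idea of moving the noise into the signal is taken from [22, Section 3].

**Lemma 3.1.** *Suppose that $\Phi$ satisfies $XQ(\alpha)$ and $RW(\alpha,\kappa)$. Then $\varrho(\Phi)\le\kappa\alpha$, and for every $r\in\mathbb R^d$ the vector $z=\Delta_X(r)$ satisfies $\|z\|\le\|r\|_2/\alpha$ and $\|z\|_2\le2\kappa\|r\|_2$.*

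*Proof.* The bound on $\|z\|$ restates $XQ(\alpha)$. The other two bounds follow from (4), applied to $h\in K\cap\ker\Phi$ and to $z$. $\square$

**Theorem 3.2.** *Suppose that $\Phi$ satisfies $XQ(\alpha)$ and $RW(\alpha,\kappa)$, and that $(\Phi,\Delta)$ is $X$ instance optimal for $\Sigma$ with constant $M$. Then for all $x\in\mathbb R^N$, $r\in\mathbb R^d$ and $x_0\in\Sigma$*
$$\|\Delta(\Phi x+r)-x\|_2\le M\varrho(\Phi)\,\sigma^X_\Sigma(x)+(M+2)\kappa\|r\|_2,\tag{10}$$
$$\|\Delta(\Phi x+r)-x\|_2\le\|x-x_0\|_2+(M+2)\kappa\big(\|r\|_2+\|\Phi(x-x_0)\|_2\big).\tag{11}$$

*Proof.* Let $z=\Delta_X(r)$, so that $\Phi x+r=\Phi(x+z)$. The vector $h=\Delta(\Phi x+r)-x-z$ lies in $\ker\Phi$, and (5) gives $\|h\|\le M(\sigma_\Sigma^X(x)+\|z\|)$. By Lemma 3.1,
$$\|h\|_2\le\varrho(\Phi)\|h\|\le M\varrho(\Phi)\sigma^X_\Sigma(x)+M\kappa\|r\|_2 .$$
Adding $\|z\|_2\le 2\kappa\|r\|_2$ we get (10). For (11), apply (10) to the signal $x_0$ and the noise $r+\Phi(x-x_0)$. $\square$

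**Remark 3.1** The hypotheses on $\Phi$ are also necessary, up to constants. Let $\Phi$ be onto. Any decoder which chooses a preimage of at most twice the least norm is $X$ instance optimal for $\{0\}$ with $M=3$. Suppose that all these decoders satisfy $\|\Delta(r)\|_2\le\kappa\|r\|_2$, and put $\alpha=\alpha(\Phi)$. There is a unit vector $r$ for which $z=\Delta_X(r)$ has norm $1/\alpha$. If $h\in\ker\Phi$ and $\|h\|\le1/\alpha$, then $\|z\pm h\|_2\le\kappa$. Hence $\varrho(\Phi)\le\kappa\alpha$. Writing an arbitrary $h$ as $\Delta_X(\Phi h)$ plus a kernel vector of norm at most $2\|h\|$, we obtain $RW(\alpha,2\kappa)$.

Theorem 4.5 below says that for a balanced norm the Gaussian matrix has both properties with a common $\alpha$. This gives our main result.

**Theorem 3.3.** *Let $X$ be balanced, let $1\le d<N$ and let $\Phi$ be the Gaussian matrix. Put*
$$\kappa=\frac{CN}{N-d},\qquad \eta=Ce^{-c\min(d,N-d)}.$$

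*a) There is an event $\Omega_1$ of probability at least $1-\eta$ on which, for all $x$ and $r$,*
$$\|\Delta_X(\Phi x+r)-x\|_2\le2\varrho(\Phi)\|x\|+\kappa\|r\|_2.\tag{12}$$
*On the same event, whenever $(\Phi,\Delta)$ is $X$ instance optimal for some $\Sigma$ with constant $M$, we have for all $x$ and $r$*
$$\|\Delta(\Phi x+r)-x\|_2\le M\big(\varrho(\Phi)\,\sigma_\Sigma^X(x)+\kappa\|r\|_2\big).\tag{13}$$

*b) For fixed $\Sigma$ and $x$ there is an event $\Omega_1(x)$ of probability at least $1-\eta$ on which, whenever $(\Phi,\Delta)$ is $X$ instance optimal for $\Sigma$ with constant $M$, we have for all $r$*
$$\|\Delta(\Phi x+r)-x\|_2\le M\kappa\big(\sigma^2_\Sigma(x)+\|r\|_2\big).\tag{14}$$

*Proof.* Part a) follows from Theorem 4.5 and (10). For b), let $x_0$ be a point of $\Sigma$ nearest to $x$ in $\|\cdot\|_2$. With probability at least $1-e^{-d/2}$ we have $\|\Phi(x-x_0)\|_2\le2\|x-x_0\|_2$. Now use Theorem 4.5 and (11). $\square$

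**Remark 3.2** Both terms in (12) have the right order. No decoder has error smaller than $\varrho(\Phi)$ on all of $K$, since it cannot tell $h$ from $-h$ for $h\in K\cap\ker\Phi$. Every decoder which fits the data amplifies some noise by at least $\|\Phi^+\|_{op}$. When $d/N\to\delta\in(0,1)$ this norm tends to $\sqrt\delta/(1-\sqrt\delta)$ by [20], which is of order $1/(1-\delta)$ for $\delta\ge\frac12$. For small $\delta$, the example $X=\ell_1^N$, $x=0$, $r=\Phi e_1$ shows that $\kappa$ cannot tend to $0$.

**Remark 3.3** For an arbitrary norm, Proposition 4.1 gives a matrix $T$, independent of $d$, such that $x\mapsto\|Tx\|$ is balanced. In the original coordinates Theorem 3.3 then concerns the Gaussian matrix $\Psi=\Phi T^{-1}$. The error is measured in the euclidean norm which this ensemble defines, namely $\|T^{-1}h\|_2=(\mathbb E\|\Psi h\|_2^2)^{1/2}$.

To apply (13) and (14) to $\Delta_X$ with a nontrivial $\Sigma$, only a noiseless statement has to be checked. Here is a standard sufficient condition, close to the subdifferential condition of [5].

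**Corollary 3.4.** *Let $X$ be balanced, $0<\beta\le1$ and $s>0$. Suppose that*
$$\|x_0+h\|\ge\|x_0\|+\beta\big(\|h\|-s\|h\|_2\big)\quad\text{for all }x_0\in\Sigma,\ h\in\mathbb R^N.\tag{15}$$
*If $16s^2(\mathbb E\|g\|_*)^2\le d<N$, then (13) and (14) hold for $\Delta=\Delta_X$ with $M=4/\beta$, with probabilities as in Theorem 3.3.*

*Proof.* Let $U=\{h\in S^{N-1}:\|h\|\le2s\}$. If $U$ is nonempty, apply Theorem 2.4 with $V=S^{d-1}$ and $\psi=0$. Here $Z=\|g_d\|_2-\max_{h\in U}\langle g,h\rangle$, and the maximum is $1$-Lipschitz with mean at most $\sqrt d/2$. So $\ker\Phi$ misses $U$ with probability at least $1-Ce^{-cd}$.

On this event let $h=\Delta_X(\Phi x)-x$ and $x_0\in\Sigma$. Then $s\|h\|_2\le\frac12\|h\|$ and $\|x+h\|\le\|x\|$, so
$$\|x_0\|+\tfrac\beta2\|h\|\le\|x_0+h\|\le\|x_0\|+2\|x-x_0\|.$$
This gives (5) with $M=4/\beta$. $\square$

For the nuclear norm and matrices of rank at most $k$, condition (15) holds with $\beta=1$ and $s=2\sqrt{2k}$. For any sorted $\ell_1$ norm $\sum_jw_jx^*_j$ with nonincreasing weights and for $k$-sparse vectors, it holds with $\beta=1$ and $s=2(\sum_{j\le k}w_j^2)^{1/2}$. No lower bound on $N/d$ is needed beyond $d<N$.

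## 4 $X$ quotient property

We first show that balanced positions exist. A fixed point theorem was used to produce a different position in [15].

**Proposition 4.1.** *A space with enough symmetries is balanced. For every norm on $\mathbb R^N$ there is a positive definite matrix $T$ such that the norm $x\mapsto\|Tx\|$ is balanced.*

*Proof.* The symmetric matrix $A_\lambda$ commutes with every orthogonal map preserving $K$, so its eigenspaces are invariant. With enough symmetries this forces $A_\lambda=a(\lambda)I$, where $a(\lambda)=\mathbb E\langle q_\lambda,g\rangle/N$. This function is continuous, with limits $1$ at $0$ and $0$ at $\infty$. So it takes the value $\frac12$.

Now take any norm, and fix $a_1,a_2>0$ with $a_1B_2^N\subset K^\circ\subset a_2B_2^N$. For a symmetric matrix $S$, the dual ball of $x\mapsto\|e^Sx\|$ is $e^SK^\circ$. Let $p$ be the nearest point map onto this body, let $q=g-p$, and put $B(S)=\mathbb E\,p(g)g^T$. This matrix is symmetric and $0\le B(S)\le I$. It depends continuously on $S$ by dominated convergence, since $\|p\|_2\le\|g\|_2$. We need an $S$ with $B(S)=\frac12I$.

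Let $v$ be a unit eigenvector of $S$ with eigenvalue $\sigma$. Then $|\langle p,v\rangle|\le a_2e^\sigma$, so
$$\langle B(S)v,v\rangle=\mathbb E\langle p,v\rangle\langle g,v\rangle\le a_2e^{\sigma}.$$
Also $\pm a_1e^\sigma v\in e^SK^\circ$, so $a_1e^\sigma|\langle q,v\rangle|\le\langle q,p\rangle\le\|g\|_2^2$. Therefore
$$1-\langle B(S)v,v\rangle=\mathbb E\langle q,v\rangle\langle g,v\rangle\le a_1^{-1}e^{-\sigma}\,\mathbb E\|g\|_2^3 .$$
Thus there is $\sigma_0$, independent of $S$, such that $\sigma\big(\langle B(S)v,v\rangle-\frac12\big)\ge|\sigma|/4$ when $|\sigma|\ge\sigma_0$. For $|\sigma|<\sigma_0$ the same expression is at least $-\sigma_0/2$. Summing over an eigenbasis we get, for $\|S\|_{op}\ge\sigma_0$,
$$\operatorname{tr}\Big(S\big(B(S)-\tfrac12I\big)\Big)\ge\tfrac14\|S\|_{op}-\tfrac12N\sigma_0 .$$
So the continuous vector field $B(S)-\frac12I$ on the space of symmetric matrices points outwards on a large Hilbert–Schmidt sphere. By Brouwer's theorem it has a zero $S$, and we take $T=e^S$. $\square$

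**Remark 4.1** The argument can be run in the space of those $S$ which commute with the orthogonal symmetries of $K$. So a norm invariant under changes of signs can be balanced by rescaling the coordinates.

Next we study the two functions
$$D(\lambda)=\big(\mathbb E\|q_\lambda\|_2^2\big)^{1/2},\qquad b(\lambda)=\mathbb E\langle p_\lambda,q_\lambda\rangle=\lambda\,\mathbb E\|q_\lambda\|.$$
The first is the root mean square distance from $g$ to $\lambda K^\circ$, a quantity familiar from the theory of phase transitions [1]. It decreases strictly and continuously from $\sqrt N$ to $0$. From $g=p_\lambda+q_\lambda$ we get
$$\operatorname{tr}A_\lambda=D^2+b,\qquad N-D^2=\mathbb E\|p_\lambda\|_2^2+2b.\tag{16}$$
By (6) and (7),
$$\tfrac12\|q_\lambda\|_2^2=\max_h\big(\langle g,h\rangle-\tfrac12\|h\|_2^2-\lambda\|h\|\big),$$
and the maximum is attained at $h=q_\lambda$. So the left side is a convex function of $\lambda$ with continuous derivative $-\|q_\lambda\|$. It follows that $\|q_\lambda\|$ is nonincreasing in $\lambda$ and bounded by $\|g\|$, and that
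$$\lambda\,\frac{d}{d\lambda}D^2=-2b.\tag{17}$$

The next lemma says that if $b$ is small, then $A_\lambda$ is close to a projection and the Jacobian of $q_\lambda$ is almost constant. Its first part uses symmetry to improve the Poincaré inequality, a device known for example from [7].

**Lemma 4.2.** *For any norm and any $\lambda>0$ put $J=\nabla q_\lambda(g)$, $A=A_\lambda$, $\tau=\operatorname{tr}(A-A^2)$ and $\mu=\min(\operatorname{tr}A,\ N-\operatorname{tr}A)$. Then*
$$\tau\le\tfrac32\,b(\lambda),\tag{18}$$
$$\mathbb E\|J-A\|_{S_1}\le2\sqrt{\mu\tau}.\tag{19}$$

*Proof.* Write $q_\lambda=Ag+f$. Since $q_\lambda$ is odd and $Ag$ is its component of degree one, $f$ has only components of degree at least $3$. We have $J^2\le J$, so (9) with $t=1$ gives
$$\operatorname{tr}A\ge\mathbb E\operatorname{tr}J^2\ge\operatorname{tr}A^2+3\,\mathbb E\|f\|_2^2 .$$
Hence $D^2=\operatorname{tr}A^2+\mathbb E\|f\|_2^2\le\operatorname{tr}A^2+\tau/3$. By (16), $b=\operatorname{tr}A-D^2\ge\frac23\tau$.

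For (19) we use the identity $J-A=J(I-A)-(I-J)A$. It gives
$$\|J-A\|_{S_1}\le\|J^{1/2}\|_{HS}\,\|J^{1/2}(I-A)\|_{HS}+\|(I-J)A^{1/2}\|_{HS}\,\|A^{1/2}\|_{HS}.$$
The first and the last factor have mean square $\operatorname{tr}A$. The other two have mean squares $\operatorname{tr}\big(A(I-A)^2\big)$ and $\mathbb E\operatorname{tr}\big(A(I-J)^2\big)$, and both are at most $\tau$. By the Cauchy–Schwarz inequality, $\mathbb E\|J-A\|_{S_1}\le2\sqrt{\tau\operatorname{tr}A}$. The same argument for $I-J$ and $I-A$ replaces $\operatorname{tr}A$ by $N-\operatorname{tr}A$ and leaves $\tau$ unchanged. $\square$

We come to the main step. Balance is a condition at a single scale $\lambda_0$, but it makes $D$ decrease at a definite rate at every scale.

**Proposition 4.3.** *Let $X$ be balanced and put $\omega(\lambda)=D(\lambda)^2/(N-D(\lambda)^2)$. Then for all $0<\lambda<\lambda'$*
$$\frac{\lambda'}{\lambda}\le\Big(\frac{\omega(\lambda)}{\omega(\lambda')}\Big)^{11/2}.\tag{20}$$

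*Proof.* Fix $\lambda$ and keep the notation of Lemma 4.2. We choose a pair of odd maps $(f,h)$.

- If $\lambda\ge\lambda_0$, take $f=q_\lambda$ and $h=p_{\lambda_0}$. Then $\langle f,h\rangle\le\lambda_0\|q_\lambda\|\le\lambda\|q_\lambda\|$.
- If $\lambda<\lambda_0$, take $f=p_\lambda$ and $h=q_{\lambda_0}$. Then $\langle f,h\rangle\le\lambda\|q_{\lambda_0}\|\le\lambda\|q_\lambda\|$.

In both cases $\mathbb E\langle f,h\rangle\le b$, where $b=b(\lambda)$. In both cases we also have
$$\mathbb E\nabla h=\tfrac12I,\qquad\|\nabla h-\tfrac12I\|_{op}\le\tfrac12,\qquad\operatorname{tr}\mathbb E\nabla f\ge\mu,\qquad\nabla f-\mathbb E\nabla f=\pm(J-A).$$
So for $0\le t\le1$, by (19),
$$\begin{aligned}\mathbb E\operatorname{tr}\big(\nabla f(g)\nabla h(g^{(t)})\big)&=\tfrac12\operatorname{tr}\mathbb E\nabla f+\mathbb E\operatorname{tr}\Big(\big(\nabla f(g)-\mathbb E\nabla f\big)\big(\nabla h(g^{(t)})-\tfrac12I\big)\Big)\\&\ge\tfrac12\mu-\sqrt{\mu\tau}.\end{aligned}$$
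The maps $f$ and $h$ have mean zero, so by (9) the integral of the left side over $[0,1]$ equals $\mathbb E\langle f,h\rangle$. Using (18) we obtain
$$b+\sqrt{\tfrac32\mu b}\ \ge\ \tfrac12\mu .$$
Since $0.1+\sqrt{0.15}<0.5$, this forces $b\ge\mu/10$.

By (16), $\mu\ge\min(D^2,N-D^2)-b$. Therefore
$$11\,b\ge\min(D^2,N-D^2)\ge D^2(N-D^2)/N .$$
Now (17) gives
$$\lambda\frac{d}{d\lambda}\ln\omega=-\frac{2bN}{D^2(N-D^2)}\le-\frac2{11},$$
and integration yields (20). $\square$

The passage from $D$ to the matrix $\Phi$ is a standard use of Gordon's theorem, compare [12, 21].

**Lemma 4.4.** *For any norm, any $\lambda>0$ and any $0<\varepsilon<1$, each of the following holds with probability at least $1-Ce^{-c\varepsilon^2d}$.*

1. *For all $h\in\mathbb R^N$*
$$\Big(1-2\varepsilon-\frac{D(\lambda)}{\sqrt d}\Big)\|h\|_2\le\|\Phi h\|_2+\frac\lambda{\sqrt d}\|h\|.\tag{21}$$
2. *If $D(\lambda)\ge(1+2\varepsilon)\sqrt d$, then $\Phi$ satisfies $XQ(\lambda/\sqrt d)$.*

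*Proof.* By Lemma 2.5, with probability at least $1-Ce^{-c\varepsilon^2d}$ the variables $\|g_d\|_2$ and $\|q_\lambda\|_2$ differ from $\sqrt d$ and $D(\lambda)$ by less than $\varepsilon\sqrt d$.

For the first claim apply Theorem 2.4 to $G$ with $U=S^{N-1}$, $V=S^{d-1}$ and $\psi(u,v)=\lambda\|u\|$. By (7), $Z\ge\|g_d\|_2-\|q_\lambda\|_2$, which gives (21).

For the second apply it to $G^T$ with $U=S^{d-1}$, $V=S^{N-1}$ and $\psi(u,v)=-\lambda\|v\|$. On the event above $q_\lambda\ne0$. Taking $v=q_\lambda/\|q_\lambda\|_2$ and using (6) we get $Z\ge\|q_\lambda\|_2-\|g_d\|_2>0$. So, with the required probability, for every unit vector $u$ there is $v\ne0$ with $\langle Gv,u\rangle\ge\lambda\|v\|$. The support function of $G(K)$ is then at least $\lambda$ on the sphere, that is, $G(K)\supset\lambda B_2^d$. $\square$

**Theorem 4.5.** *Let $X$ be balanced and $1\le d<N$. There is a number $\alpha=\alpha(X,d)>0$ such that, with probability at least $1-Ce^{-c\min(d,N-d)}$, the Gaussian matrix $\Phi$ satisfies both $XQ(\alpha)$ and $RW\big(\alpha,\frac{CN}{N-d}\big)$.*

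*Proof.* Put $n=N-d$.

*Case 1: $n\ge N/200$.* Let $\varepsilon=1/1000$, so that $(1+2\varepsilon)^2d\le0.999N$. Define $\lambda<\lambda'$ by
$$D(\lambda)=(1+2\varepsilon)\sqrt d,\qquad D(\lambda')=\tfrac12\sqrt d .$$
Then $\omega(\lambda)/\omega(\lambda')\le5000$, so $\lambda'\le C\lambda$ by Proposition 4.3. Put $\alpha=\lambda/\sqrt d$. The second part of Lemma 4.4 gives $XQ(\alpha)$. The first part, used at $\lambda'$, gives $RW(\alpha,C)$.

*Case 2: $n<N/200$.* Here Lemma 4.4 would need $\varepsilon$ of order $n/N$, and it says nothing when $n\le\sqrt N$. We work instead with the kernel $F=\ker\Phi$. It has the same distribution as the range of a standard Gaussian $N\times n$ matrix $\Gamma$.

Define $\lambda<\lambda'$ by
$$N-D(\lambda)^2=\frac n{16},\qquad N-D(\lambda')^2=100n.$$
Then $\omega(\lambda)/\omega(\lambda')\le3200$, so again $\lambda'\le C\lambda$. Let $\nu$ be the support function of the body $\lambda K^\circ\cap\sqrt nB_2^N$. It is a norm, with $\nu(w)\le\lambda\|w\|$ and $\nu(w)\le\sqrt n\|w\|_2$. By (16),
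$$\mathbb E\nu(g)\le\lambda\mathbb E\|q_\lambda\|+\sqrt n\,\mathbb E\|p_\lambda\|_2\le\frac n{32}+\frac n4\le\frac n2 .$$
We claim that each of the following holds with probability at least $1-Ce^{-cn}$:
$$\lambda K^\circ\cap F^\perp\subset\sqrt nB_2^N,\tag{22}$$
$$\nu(z)\ge\frac{cn}{\sqrt N}\|z\|_2\quad\text{for all }z\in F,\tag{23}$$
$$\nu(\Phi^+r)\le C_1\sqrt N\|r\|_2\quad\text{for all }r\in\mathbb R^d.\tag{24}$$

*Proof of (22).* By convexity it is enough to show that $F^\perp$ misses $U=\lambda K^\circ\cap\sqrt nS^{N-1}$. If $U$ is nonempty, apply Theorem 2.4 to $\Gamma^T$ with $V=S^{n-1}$ and $\psi=0$. We have $Z\ge\sqrt n\|g_n\|_2-\nu(g)$. Since $\nu$ is $\sqrt n$-Lipschitz, $Z>n/4$ with probability at least $1-Ce^{-cn}$. So, with the required probability, $\Gamma^T$ does not vanish anywhere on $U$.

*Proof of (23).* Put $p=p_{\lambda'}$ and $R^2=\mathbb E\langle g,p\rangle=\mathbb E\|p\|_2^2+b(\lambda')$. By (16), $50n\le R^2\le100n$. Let $\nu'$ be the support function of $V=\lambda'K^\circ\cap RB_2^N$. Then
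$$\nu'\le\max(\lambda'/\lambda,10)\,\nu\le C\nu .$$
We have $\langle g,p\rangle\le\nu'(g)\max(1,\|p\|_2/R)$, and the last factor has mean square at most $2$. By the Cauchy–Schwarz inequality,
$$\big(\mathbb E\nu'(g)^2\big)^{1/2}\ge R^2/\sqrt2\ge5R\sqrt n .$$
Apply Theorem 2.4 to $\Gamma$ with $U=S^{n-1}$, this $V$ and $\psi=0$. Here $Z\ge\nu'(g)-R\|g_n\|_2$. Since $\nu'$ is $R$-Lipschitz, $Z>2R\sqrt n>n$ with probability at least $1-Ce^{-cn}$. So, with the required probability, $\nu'(\Gamma u)\ge n\|u\|_2$ for all $u\in\mathbb R^n$. Together with $\|\Gamma\|_{op}\le3\sqrt N$ this gives (23).

*Proof of (24).* For an $N\times d$ matrix $Y$ put $|Y|=\max_{r\in B_2^d}\nu(Yr)$. By rotation invariance $\Phi^+$ is distributed as $OW$, where $O$ is a Haar orthogonal $N\times N$ matrix and $W$ is a copy of $\Phi^+$ independent of $O$. By Lemma 2.5 we may fix $W$ with $\|W\|_{op}\le CN/n$ and $\|W\|_{HS}\le CN/\sqrt n$.

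We realise $O$ through the polar decomposition $\Gamma'=OP$ of a standard Gaussian $N\times N$ matrix. The factors $O$ and $P$ are independent, and $\mathbb EP=\gamma I$ for some $\gamma>0$. Since $\mathbb E\operatorname{tr}P^2=N^2$ and $\mathbb E\operatorname{tr}P^4=N^2(2N+1)$, Hölder's inequality gives $\gamma\ge\sqrt{N/3}$.

By Chevet's inequality,
$$\mathbb E|\Gamma'W|\le\tfrac n2\|W\|_{op}+\sqrt n\|W\|_{HS}\le CN .$$
The function $\Gamma'\mapsto|\Gamma'W|$ is Lipschitz with constant $\sqrt n\|W\|_{op}\le CN/\sqrt n$. As $\mathbb E(\Gamma'W\mid O)=\gamma OW$, Jensen's inequality and Lemma 2.5 give
$$\mathbb E\exp\Big(\frac nN\gamma|OW|\Big)\le\mathbb E\exp\Big(\frac nN|\Gamma'W|\Big)\le e^{Cn}.$$
Now (24) follows from Markov's inequality.

*End of Case 2.* Assume (22)–(24) and $\|\Phi^+\|_{op}\le CN/n$, and put $\alpha=\lambda/(C_1\sqrt N)$. The preimages of $r$ form the set $\Phi^+r+F$. By duality, (22) and (24), the least norm of a preimage is
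$$\max_{v\in K^\circ\cap F^\perp}\langle\Phi^+r,v\rangle\le\frac{\nu(\Phi^+r)}\lambda\le\frac{\|r\|_2}\alpha .$$
This is $XQ(\alpha)$. For any $h$ the vector $z=h-\Phi^+\Phi h$ lies in $F$, and by (24)
$$\nu(z)\le\lambda\|h\|+C_1\sqrt N\|\Phi h\|_2=C_1\sqrt N\big(\alpha\|h\|+\|\Phi h\|_2\big).$$
Using (23) we conclude that
$$\|h\|_2\le\|z\|_2+\|\Phi^+\|_{op}\|\Phi h\|_2\le\frac{CN}n\big(\|\Phi h\|_2+\alpha\|h\|\big).\qquad\square$$

The constants produced by this proof are very large. With enough symmetries and few measurements, Lemma 4.2 gives a small one.

**Corollary 4.6.** *For every $\delta>0$ there is $c_\delta>0$ with the following property. If $X$ has enough symmetries and $d\le c_\delta N$, then with probability at least $1-Ce^{-c_\delta d}$*
$$\|\Delta_X(r)\|_2\le(4+\delta)\|r\|_2\quad\text{for all }r\in\mathbb R^d.$$

*Proof.* We have $A_\lambda=aI$ with $a=a(\lambda)$. By (18) and (16), $b\ge\frac23Na(1-a)$ and $D^2=Na-b\le\frac13Na(1+2a)$. Also $D^2\ge\operatorname{tr}A_\lambda^2=Na^2$. So (17) gives
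$$-\lambda\frac{d}{d\lambda}\ln D=\frac b{D^2}\ge\frac{2(1-a)}{1+2a},\qquad a\le\frac D{\sqrt N}.$$
Fix a small $\varepsilon>0$ and define $\lambda<\lambda'$ by $D(\lambda)=(1+2\varepsilon)\sqrt d$ and $D(\lambda')=\frac14\sqrt d$. If $d/N$ is small enough in terms of $\varepsilon$, the lower bound above is at least $2/(1+\varepsilon)$ on $[\lambda,\lambda']$. Then $\lambda'/\lambda\le(4+8\varepsilon)^{(1+\varepsilon)/2}$.

Let $z=\Delta_X(r)$. The second part of Lemma 4.4 gives $\|z\|\le\sqrt d\,\|r\|_2/\lambda$, and then (21) at $\lambda'$ gives
$$\big(\tfrac34-2\varepsilon\big)\|z\|_2\le\Big(1+\frac{\lambda'}\lambda\Big)\|r\|_2 .$$
The resulting constant tends to $4$ as $\varepsilon\to0$. $\square$

Finally, Theorem 4.5 does not extend to all subgaussian matrices. Let $X=\ell_1^N$ and let $\Phi$ have entries $\pm1/\sqrt d$. Then $\alpha(\Phi)\le1/\sqrt d$, as noted in [22]. On the other hand, the Garnaev–Gluskin bound [9, Chapter 10] gives $\varrho(\Phi)\ge c\min\big(1,\sqrt{\ln(eN/d)/d}\big)$ for every matrix. So for sign matrices $\varrho/\alpha$ is unbounded as $d$ and $N/d$ grow.
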